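# Machine Unlearning via Coalescence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Ullah, Mai, Rao, Rossi and Arora on exact unlearning for smooth convex risk minimization. The learning algorithm is noisy Stochastic Gradient Descent (SGD) with one sample per step. After an edit, the new run is coupled to the stored one so that the two *merge again*, and only the steps in between are recomputed. The cost is bounded by telescoping one identity about reflected Gaussians. No acceleration, mini-batching or privacy accounting is needed. The argument also improves the risk term $(\sqrt d/(\rho n))^{4/5}$ in the theorem to $\sqrt d/(\rho n)$.

## 1 Introduction

A user who withdraws a data point may expect its effect on a trained model to be removed as well. *Exact unlearning* is the strictest form of this demand: the updated system must be distributed as if it had been trained on the updated dataset. Retraining meets the demand at full cost. Ullah, Mai, Rao, Rossi and Arora [UMR+21] proved that, for smooth convex losses, a $\rho$ fraction of that cost suffices, at an accuracy depending on $\rho$.

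**Problem statement (informal).** Points are inserted into and deleted from a dataset, one at a time. We must maintain a model of small excess empirical risk, keep the whole stored state distributed as after fresh training, and spend little time per edit.

### 1.1 Our contributions

**A simpler proof.** The proof in [UMR+21] uses two pairs of learning and unlearning algorithms. It relies on couplings of mini-batches drawn without replacement, a Rényi-divergence analysis with amplification by subsampling, and the convergence theorem for accelerated SGD [Lan12]. Acceleration is there to offset a factor $\sqrt T$ that the coupling loses over $T$ iterations.

We avoid that loss by continuing the coupling after it first fails. Plain noisy SGD then gives both the dimension-free and the dimension-dependent rate, and the only convergence result needed is the textbook bound for SGD. Nearly linear losses are handled by a single gradient step. All ingredients are proved below.

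**A stronger bound.** The same argument gives the rate $\sqrt d/(\rho n)$, without logarithmic factors. This is the rate that [UMR+21] hoped to obtain from an efficient maximal coupling.

### 1.2 Related work

The setting, and the idea of unlearning by rejection sampling and reflection of Gaussian noise, are due to [UMR+21]. The closest later work is by Ullah and Arora [UA23]. They obtain excess *population* risk $\tilde O(1/\sqrt n+\sqrt d/(\rho n))$ by combining variance-reduced Frank–Wolfe, the binary tree mechanism and a coupling of trees. These works, and the recent federated version [YYD+26], retrain from the first rejection onwards. Maintaining a with-replacement sample under edits is a form of reservoir sampling, used for unlearning in [NRS21].

Our probabilistic tools come from the study of Markov chains. The one-step coupling is the maximal reflection coupling [LR86, BDJ98]. Durmus and Moulines [DM19] bound its meeting time for two copies of one chain by an induction with Gaussian distribution functions. Our Proposition 3 adapts that induction to chains that are occasionally perturbed. For two different chains, the construction is known as a *sticky coupling* [EZ19, DEE+21].

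Feng, He, Sun and Yin [FHSY19] update a stored Gibbs sampling run by recomputing only the steps where a coupled run disagrees with it. Nonexpansiveness of gradient steps underlies the stability analysis in [HRS16] and privacy amplification by iteration [FMTT18]. Our contribution is to combine these ideas into an exact unlearning procedure.

## 2 Problem setup and preliminaries

### 2.1 Streaming edit requests and exact unlearning

A learning algorithm $\mathbf A$ maps a dataset to a *state*, which consists of a model and metadata. An unlearning algorithm $\mathbf U$ maps a state and an edit (one insertion or deletion) to a new state.

**Definition 1 (Exact unlearning).** The pair $(\mathbf A,\mathbf U)$ satisfies exact unlearning if, whenever an edit $e$ turns $S$ into $S'$, the states $\mathbf U(\mathbf A(S),e)$ and $\mathbf A(S')$ have the same law.

We work in the model of [UMR+21]. A fixed stream of $k$ edits produces datasets $S^0,\dots,S^k$ with $|S^0|=n$ and $n/2\le |S^i|\le 2n$. Parameters are set once for the whole stream, and both algorithms can access the current dataset. Data structures are identified with their contents. We charge one unit of time for a gradient, a projection, an operation on vectors in $\mathbb R^d$, a random draw, or a dictionary operation.

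### 2.2 Convex risk minimization

Let $\mathcal W\subset\mathbb R^d$ be closed and convex with diameter at most $D$, and let $\mathcal P$ be the Euclidean projection onto it. By passing to its affine hull, we may assume that $\mathcal W$ has nonempty interior. Each loss $f(\cdot,z)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathcal W$. The empirical risk is
$$\hat F_S(w)=\frac1{|S|}\sum_{z\in S}f(w,z),$$
and $w_S^*$ is a minimizer over $\mathcal W$. For a step size $\eta>0$, define
$$\Phi_z(x)=\mathcal P(x)-\eta\nabla f(\mathcal P(x),z),\qquad x\in\mathbb R^d .$$
We use the following standard fact.

**Fact 1.** *If $\eta L\le1$, then $\Phi_z$ is $1$-Lipschitz.*

*Proof.* Since $\mathcal P$ is $1$-Lipschitz, it suffices to consider $w\mapsto w-\eta\nabla f(w,z)$ on $\mathcal W$. For a $C^2$ loss, the Jacobian $I-\eta\nabla^2f$ is symmetric with eigenvalues in $[0,1]$, which gives the claim. Mollification extends it to general losses on the interior of $\mathcal W$, and continuity extends it to the boundary. ∎

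## 3 Main results

**Theorem 1 (Main Theorem).** *Let $\frac1n\le\rho<\infty$. There are a learning algorithm and an unlearning algorithm with the following properties, for every convex, $G$-Lipschitz, $L$-smooth loss and every stream of edits.*

1. *Exact unlearning holds at every time in the stream.*
2. *The model $\hat w_{S^i}$ at time $i$ satisfies*
$$\mathbb E\big[\hat F_{S^i}(\hat w_{S^i})-\hat F_{S^i}(w^*_{S^i})\big]\le\frac32\,\alpha,\qquad \alpha=\min\Big\{\frac{GD}{\sqrt{\rho n}},\ \frac{GD\sqrt d}{\rho n},\ LD^2\Big\}.$$
3. *The expected time to process $k$ edits is $O(\max\{\min\{\rho,1\}\,k\cdot\text{Training time},\ k\})$.*

**Relation to the original theorem:** A minimum is at most a weighted geometric mean, so
$$\min\Big\{\frac{GD\sqrt d}{\rho n},\,LD^2\Big\}\le\Big(\frac{GD\sqrt d}{\rho n}\Big)^{4/5}(LD^2)^{1/5}=\Big(\frac{L^{1/4}GD^{3/2}\sqrt d}{\rho n}\Big)^{4/5}.$$
Hence Theorem 1 contains Theorem 1 of [UMR+21] for all values of the parameters.

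**Training time:** Item 3 is meaningful only if training is fast. Our SGD uses $O(\max\{(GD/\alpha)^2,\,LD^2/\alpha\})$ gradients, the same as the *sub-sample-GD* method of [UMR+21] at equal accuracy. This is the usual $O((GD/\alpha)^2)$ whenever $L\le G^2/\alpha$. For larger $L$, their accelerated method can train faster. When $\alpha=LD^2$, we train in one pass over the data and each edit takes constant time.

## 4 Main ideas

**Counting recomputed steps.** Consider $T$ steps of noisy SGD with noise $\mathcal N(0,\sigma^2I)$ added to each iterate. An edit changes about $T/n$ of the sampled points. Each change moves the mean of one step by at most $2\eta G$. The noise absorbs this shift except with probability $O(\eta G/\sigma)$. If every failure forces retraining, the resulting bound on the relative cost is $O(T\eta G/(\sigma n))$.

**Letting the runs merge.** A failure need not spoil the rest of the stored run. If we reflect the noise only along the line joining the two means, the two runs stay close. Gradient steps on a common sample do not increase their distance, and the noise moves that distance like a one-dimensional random walk absorbed at zero.

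Such a walk survives $s$ steps with probability of order $1/\sqrt s$. A failure therefore costs about $\sum_{s\le T}s^{-1/2}\le2\sqrt T$ steps instead of $T$, which recovers the lost factor $\sqrt T$. Proposition 3 makes this precise and treats all changed samples at once.

## 5 Algorithms

The statements in this section are proved in Appendices A–C.

### 5.1 Learning algorithm

Given $\alpha>0$ and an integer $T\ge1$, fix a point $x_0\in\mathcal W$ and set
$$\eta=\frac{D^2}{\alpha T},\qquad \sigma=\frac{D}{\sqrt{dT}}.$$

> **Algorithm 1: noisy SGD on $S$**
>
> 1. For $t=1,\dots,T$, draw $z_t$ uniformly from $S$ and $\xi_t\sim\mathcal N(0,I_d)$, all independently. Set $x_t=\Phi_{z_t}(x_{t-1})+\sigma\xi_t$.
> 2. Save the *run* $(z_t,x_t)_{t\le T}$, and a table mapping each sampled point $z$ to the set $\{t:z_t=z\}$.
> 3. Output $\hat w_S=\frac1T\sum_{t=0}^{T-1}\mathcal P(x_t)$.

**Proposition 1.** *If $T\ge(GD/\alpha)^2$, then $\mathbb E[\hat F_S(\hat w_S)-\hat F_S(w^*_S)]\le\frac32\alpha$.*

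### 5.2 Unlearning algorithm

Let $\phi_a$ denote the density of $\mathcal N(a,\sigma^2I_d)$.

**Definition 2 (Mirror step).** With probability $\min\{1,\phi_b(x)/\phi_a(x)\}$, the randomized map $\mathrm{mirror}(x,a,b)$ returns $x$. Otherwise it returns the reflection of $x$ in the hyperplane of points equidistant from $a$ and $b$. In particular, $\mathrm{mirror}(x,a,a)=x$.

**Lemma 1.** *Let $X\sim\mathcal N(a,\sigma^2I_d)$ and $Y=\mathrm{mirror}(X,a,b)$. Then $Y\sim\mathcal N(b,\sigma^2I_d)$. Moreover, for every bounded measurable odd function $h:\mathbb R\to\mathbb R$,*
$$\mathbb E\,h\Big(\frac{\|X-Y\|}{2\sigma}\Big)=\mathbb E\,h\Big(\frac{\|a-b\|}{2\sigma}+Z\Big),\qquad Z\sim\mathcal N(0,1).$$

> **Algorithm 2: unlearning, from $S$ to $S'$** (all random choices are fresh and independent)
>
> 1. For a deletion, replace each $z_t$ that equals the deleted point by a uniform point of $S'$. For an insertion, replace each $z_t$ by the new point with probability $1/|S'|$. Call the resulting sequence $(z'_t)$.
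> 2. Set $x'_0=x_0$. For $t=1,\dots,T$, set
> $$x'_t=\mathrm{mirror}(x_t,a_t,b_t),\qquad a_t=\Phi_{z_t}(x_{t-1}),\quad b_t=\Phi_{z'_t}(x'_{t-1}).$$
> 3. Overwrite the run by $(z'_t,x'_t)_{t\le T}$, and update the table and the output to match.

Call step $t$ *active* if $z_t\ne z'_t$ or $x_{t-1}\ne x'_{t-1}$. At an inactive step, $a_t=b_t$ and so $x'_t=x_t$. Such steps change nothing and are skipped.

In the next three statements, the input of Algorithm 2 has the law of the state of Algorithm 1 on $S$, and $|S|,|S'|\ge n/2$.

**Proposition 2.** *The resulting state has the law of the state of Algorithm 1 on $S'$. Also, $\mathbb P(z_t\ne z_t')\le 2/n$ for every $t$.*

**Proposition 3.** *For every $t\le T$, we have $\mathbb P(x_t\ne x'_t)\le 2T/n$. If $T\ge LD^2/\alpha$, then also*
$$\mathbb P(x_t\ne x'_t)\le\frac{4GD\sqrt d}{\alpha n}.$$

**Claim 1.** *Algorithm 2 can be run in expected time $O(1+\mathbb EN)$, where $N$ is the number of active steps.*

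## 6 Proofs of main results

### 6.1 Proof of Theorem 1

Suppose first that one of the first two terms attains the minimum $\alpha$. Use Algorithms 1 and 2 with
$$T=\begin{cases}\lceil\rho n\rceil&\text{if }\alpha=GD/\sqrt{\rho n},\\[2pt] \big\lceil\max\{(GD/\alpha)^2,\ LD^2/\alpha\}\big\rceil&\text{otherwise.}\end{cases}$$
By Proposition 2 and induction on $i$, the state at time $i$ has the law of the state of Algorithm 1 on $S^i$. This is item 1. Both choices satisfy $T\ge(GD/\alpha)^2$, so Proposition 1 gives item 2.

For each edit, Proposition 3 gives $\mathbb P(x_t\ne x'_t)\le4\rho$. In the first case this follows from $T\le2\rho n$, and in the second from $\alpha=GD\sqrt d/(\rho n)$. Each step is therefore active with probability at most $2/n+4\rho\le6\rho$, so
$$\mathbb EN\le\min\{6\rho,1\}\,T.$$
Training takes time $\Theta(T)$. Summing Claim 1 over the $k$ edits gives item 3.

It remains to treat $\alpha=LD^2$. Store $|S|$ and $\sum_{z\in S}\nabla f(x_0,z)$, and output the minimizer $\hat w_S$ over $\mathcal W$ of
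$$Q(w)=\hat F_S(x_0)+\langle\nabla\hat F_S(x_0),w-x_0\rangle+\tfrac L2\|w-x_0\|^2 .$$
This is the gradient step $\mathcal P(x_0-\nabla\hat F_S(x_0)/L)$. (If $L=0$, it is one linear minimization, with ties broken by a fixed rule.) The state is a deterministic function of $S$, and an edit adds or subtracts one gradient. This gives items 1 and 3. Smoothness and convexity give item 2:
$$\hat F_S(\hat w_S)\le Q(\hat w_S)\le Q(w_S^*)\le\hat F_S(w^*_S)+\tfrac12LD^2.\qquad∎$$

## 7 Discussion

We bounded the expected *number* of iterates at which two runs differ, whereas [UMR+21] bound the probability that they differ anywhere. We close with two comments.

1. **Total variation stability.** The proof does not use stability, but yields it. Suppose we output $\mathcal P(x_\tau)$ for a uniform $\tau\in\{0,\dots,T-1\}$ instead of the average. The proof of Proposition 1 gives the same risk bound. With the parameters of Section 6, Proposition 3 shows that the outputs on $S$ and $S'$ are within $4\rho$ in total variation.
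2. **Beyond smooth convex losses.** Exactness holds for arbitrary update maps $\Phi_z$. The second bound in Proposition 3 needs these maps to be nonexpansive. We do not know whether a comparable bound holds for subgradient steps on nonsmooth losses.

## A Proofs for Section 5.1

*Proof of Proposition 1.* Write $w_t=\mathcal P(x_t)$ and $w^*=w^*_S$, so that $\|w_t-w^*\|\le\|x_t-w^*\|$. Expand the square of the right side. Since the sampled gradient is unbiased, the noise is centered and $\hat F_S$ is convex,
$$\mathbb E\|w_t-w^*\|^2\le\mathbb E\|w_{t-1}-w^*\|^2-2\eta\,\mathbb E\big[\hat F_S(w_{t-1})-\hat F_S(w^*)\big]+\eta^2G^2+d\sigma^2 .$$
Summing over $t$ gives
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\hat F_S(w_t)-\hat F_S(w^*)\big]\le\frac{D^2+Td\sigma^2}{2\eta T}+\frac{\eta G^2}2=\alpha+\frac{G^2D^2}{2\alpha T}\le\frac32\alpha .$$
Jensen's inequality finishes the proof. ∎

## B Proofs for Section 5.2

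*Proof of Lemma 1.* If $a=b$, then $Y=X$ and both expectations vanish. Otherwise let $R$ be the reflection, which preserves volume and exchanges $\phi_a$ and $\phi_b$.

The mass that is kept has density $\min\{\phi_a,\phi_b\}$. The remaining mass has density $(\phi_a-\phi_b)_+$, and $R$ carries it to $(\phi_b-\phi_a)_+$. Hence $Y$ has density $\min\{\phi_a,\phi_b\}+(\phi_b-\phi_a)_+=\phi_b$.

Let $\sigma u(x)$ be the signed distance from $x$ to the hyperplane, positive on the side of $a$. Then $\phi_a>\phi_b$ exactly where $u>0$, and there a reflected point moves by $2\sigma u(x)$. Since $h(0)=0$,
$$\mathbb E\,h\Big(\frac{\|X-Y\|}{2\sigma}\Big)=\int_{u>0}h(u)(\phi_a-\phi_b)=\int_{u>0}h(u)\phi_a+\int_{u<0}h(u)\phi_a=\mathbb E\,h(u(X)).$$
The middle equality substitutes $x\mapsto Rx$ in the $\phi_b$ term, and uses $u\circ R=-u$ and the oddness of $h$. Finally, $u(X)\sim\mathcal N(\|a-b\|/(2\sigma),1)$. ∎

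*Proof of Proposition 2.* The $z'_t$ are independent, and we check that each is uniform on $S'$. After a deletion, each remaining point has probability $\frac1{|S|}\big(1+\frac1{|S'|}\big)=\frac1{|S'|}$. After an insertion, each old point has probability $\frac1{|S|}\big(1-\frac1{|S'|}\big)=\frac1{|S'|}$, as does the new point. In both cases,
$$\mathbb P(z_t\ne z'_t)=\frac1{\max\{|S|,|S'|\}}\le\frac2n.$$

Let $\mathcal F_t$ be generated by both entire sample sequences and by $(x_j,x'_j)_{j\le t}$. The variables generating $\mathcal F_{t-1}$ depend only on the samples, on $\xi_1,\dots,\xi_{t-1}$, and on the coins that Algorithm 2 uses before its $t$-th mirror step. They determine $a_t$ and $b_t$, and they are independent of $\xi_t$. Therefore
$$x_t\mid\mathcal F_{t-1}\ \sim\ \mathcal N(a_t,\sigma^2I_d).\tag{1}$$
By Lemma 1, $x'_t\mid\mathcal F_{t-1}\sim\mathcal N(\Phi_{z'_t}(x'_{t-1}),\sigma^2I_d)$. This is the transition rule of Algorithm 1 with samples $(z'_t)$, so the new run has the law of a fresh run on $S'$. The rest of the state is a function of the run. ∎

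*Proof of Proposition 3.* If no sample changes, then no iterate changes. A union bound gives the first claim.

Now let $T\ge LD^2/\alpha$, so that $\eta L\le1$. Put $\delta_t=\|x_t-x'_t\|/(2\sigma)$. By Fact 1 and the bound $\|\Phi_z(x)-\Phi_{z'}(x)\|\le2\eta G$,
$$\frac{\|a_t-b_t\|}{2\sigma}\le\delta_{t-1}+\frac{\eta G}{\sigma}\,\mathbf 1\{z_t\ne z'_t\}.\tag{2}$$
For integers $s\ge0$, define
$$h_s(r)=\mathbb E\,\mathrm{sign}(r+\sqrt s\,Z),\qquad Z\sim\mathcal N(0,1),\quad\mathrm{sign}(0)=0 .$$
Each $h_s$ is bounded, odd and nondecreasing. Since Gaussian variances add, $\mathbb E\,h_s(r+Z)=h_{s+1}(r)$. For $s\ge1$, the derivative of $h_s$ is twice the $\mathcal N(0,s)$ density, and so is at most $1/\sqrt s$.

By (1), Lemma 1 applies conditionally on $\mathcal F_{t-1}$. Combining it with (2) and $\mathbb P(z_t\ne z'_t)\le2/n$ gives, for all $s\ge0$ and $1\le t\le T$,
$$\mathbb E\,h_s(\delta_t)=\mathbb E\,h_{s+1}\Big(\frac{\|a_t-b_t\|}{2\sigma}\Big)\le\mathbb E\,h_{s+1}(\delta_{t-1})+\frac{2\eta G}{\sigma n\sqrt{s+1}} .$$
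Apply this $t$ times, starting from $s=0$ and ending at $h_t(\delta_0)=h_t(0)=0$:
$$\mathbb P(x_t\ne x'_t)=\mathbb E\,h_0(\delta_t)\le\frac{2\eta G}{\sigma n}\sum_{s=1}^t\frac1{\sqrt s}\le\frac{4\eta G\sqrt T}{\sigma n}=\frac{4GD\sqrt d}{\alpha n}.\qquad∎$$

## C Runtime

*Proof of Claim 1.* Let $C=\{t:z_t\ne z'_t\}$, so that $|C|\le N$. We first list $C$ in increasing order, in expected time $O(1+\mathbb E|C|)$. For an insertion, draw the geometric gaps between its elements. For a deletion, read $C$ from the table and bucket-sort it. This takes linear expected time because, given its size, $C$ is a uniform subset of $\{1,\dots,T\}$.

If $C$ is empty, there is nothing more to do. Otherwise the first active step is $\min C$. After an active step $t$, the next one is $t+1$ if $x'_t\ne x_t$, and the next element of $C$ if $x'_t=x_t$. Inactive steps are thus never visited.

An active step computes $a_t$, $b_t$ and one mirror step. It overwrites $(z_t,x_t)$, holding the old $x_t$ for one more step, and updates the table. If $t<T$, it also adds $(\mathcal P(x'_t)-\mathcal P(x_t))/T$ to the output. All of this takes $O(1)$ time. ∎
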